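# The second Marshall inequality in convex estimation: a counterexample and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balabdaoui and Rufibach (2007) stated that the twice integrated Least Squares estimator of a convex density is, in supremum norm, at least as close as the integrated empirical distribution function to every function with convex second derivative. This statement has no proof, simple or otherwise: it fails for every sample of positive numbers. We prove two corrected inequalities, each with a remainder term, by an argument based on the mean value theorem. Without a remainder, the best constant valid for all samples of size $n$ has exact order $n^{3/4}$. We also give a direct proof of the Kiefer–Wolfowitz rate that had been deduced from the inequality. It holds on $[0,\tau]$ for any bounded convex density whose second derivative is bounded away from zero on $(0,\tau)$.

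**Key words and phrases:** Convex density, Counterexample, Kiefer–Wolfowitz theorem, Least Squares estimation, Marshall's lemma.

## 1 Introduction and main results

### 1.1 Marshall's lemma in the monotone problem

Let $\mathbb G_n$ be the empirical distribution function of positive observations $X_1,\dots,X_n$. Marshall (1970) showed that replacing $\mathbb G_n$ by its least concave majorant cannot increase the supremum distance to any concave function on $[0,\infty)$. Kiefer and Wolfowitz (1976) applied this to a linear interpolant of $\mathbb G_n$. Their argument shows that, for a strictly decreasing density satisfying regularity conditions, the majorant is almost surely within $O((n^{-1}\log n)^{2/3})$ of $\mathbb G_n$.

This note concerns an analogue for convex densities, Theorem 1.2 of Balabdaoui and Rufibach (2007), cited below as BR. Our aim was a simpler proof of that theorem at full strength. **This aim cannot be met, because the theorem is false.** We disprove it, and then give short proofs of what can be recovered.

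### 1.2 Convex estimation via Least Squares and the two Marshall inequalities

Let $\mathcal K$ be the cone of continuous, convex, integrable functions on $[0,\infty)$. Its members are nonnegative and nonincreasing. The Least Squares estimator (LSE) $\widehat g_n$ minimizes
$$\frac12\int_0^\infty g^2(t)\,dt-\int_0^\infty g\,d\mathbb G_n$$
over $\mathcal K$. Put
$$\widehat G_n(t)=\int_0^t\widehat g_n,\qquad \widehat H_n(t)=\int_0^t\widehat G_n,\qquad \mathbb H_n(t)=\int_0^t\mathbb G_n=\frac1n\sum_{i=1}^n(t-X_i)_+ .$$
We write $\bar X_n$, $X_{(1)}$ and $X_{(n)}$ for the sample mean, minimum and maximum. The supremum norms on $[0,\infty)$ and on a set $I$ are $\|\cdot\|_\infty$ and $\|\cdot\|_I$. Unless a distribution is specified, a *sample* is any list of $n\ge1$ positive numbers.

We use the following facts from Groeneboom, Jongbloed and Wellner (2001, Lemmas 2.1 and 2.2, Corollary 2.1). See also Proposition 1 and equation (8) of Dümbgen, Rufibach and Wellner (2007).

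The LSE exists and is unique. It is a piecewise linear probability density with finitely many changes of slope, or *knots*, $0<a_1<\dots<a_m$. No knot is an observation, and $a_m>X_{(n)}$. Among the piecewise linear members of $\mathcal K$, the LSE is characterized by the necessary and sufficient condition
$$\widehat H_n\ge\mathbb H_n\ \text{ on }[0,\infty),\quad\text{with equality at every knot.}\tag{1.1}$$
With $a_0=0$, it also satisfies
$$\widehat H_n(a_j)=\mathbb H_n(a_j),\qquad \widehat G_n(a_j)=\mathbb G_n(a_j),\qquad j=0,\dots,m.\tag{1.2}$$
Since $\widehat G_n=\mathbb G_n=1$ on $[a_m,\infty)$, it follows that
$$\widehat H_n=\mathbb H_n\ \text{ on }[a_m,\infty),\qquad \int_0^\infty t\,\widehat g_n(t)\,dt=\bar X_n.\tag{1.3}$$

Dümbgen, Rufibach and Wellner (2007) proved the first Marshall inequality in this setting: $\|\widehat G_n-G\|_\infty\le2\|\mathbb G_n-G\|_\infty$ whenever $G'$ is convex. Nothing below affects their result.

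Call a function $H$ on $[0,\infty)$ *4-convex* if it is twice differentiable and $H''$ is convex. The second Marshall inequality, as stated in BR, is
$$\|\widehat H_n-H\|_\infty\le\|\mathbb H_n-H\|_\infty\quad\text{for every }n\ge1\text{ and every 4-convex }H.\tag{1.4}$$
It is quoted as statement A′ in Balabdaoui and Wellner (2007a). We know of no earlier counterexample or correction.

Throughout, we abbreviate
$$D=\widehat H_n-H,\qquad E=\mathbb H_n-H,\qquad \Delta=D-E=\widehat H_n-\mathbb H_n\ge0,$$
and $E'$ stands for $\mathbb G_n-H'$.

### 1.3 Failure of the second inequality

**A counterexample with one observation.** Let $n=1$ and $X_1=1$, so that $\mathbb H_1(t)=t-1+(1-t)_+$. The density $2(3-t)_+/9$ has second integral $t-1+(1-t/3)_+^3$. This function lies above $\mathbb H_1$ by Bernoulli's inequality, and it equals $\mathbb H_1$ at the only knot, $t=3$. By (1.1), it is $\widehat H_1$. Now take
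$$H(t)=t-1+(1-t)_+^3,$$
whose second derivative $6(1-t)_+$ is convex. Then
$$\|\mathbb H_1-H\|_\infty=\max_{0\le u\le1}(u-u^3)=\frac{2}{3\sqrt3}<0.39,$$
whereas
$$(\widehat H_1-H)(1/2)=\Big(\frac56\Big)^3-\Big(\frac12\Big)^3=\frac{49}{108}>0.45 .$$
Thus (1.4) is false. The failure does not depend on the choice of data.

**Theorem 1.1.** *For every sample there is a 4-convex function $H$ such that*
$$\|\mathbb H_n-H\|_\infty<\|\widehat H_n-H\|_\infty<\infty .$$

*Proof.* Let $r=\min\{a_1/4,X_{(1)}\}$, $c=(a_1-4r)/3\ge0$ and $B(t)=(t+c)(a_1-t)_+^3\ge0$. Since $B'(t)=4(r-t)(a_1-t)_+^2$, the point $r$ is the only maximizer of $B$.

The function $B''$ is continuous, is a concave quadratic on $[0,a_1]$, and vanishes on $[a_1,\infty)$. The slope of $\widehat g_n$ has a positive jump at $a_1$. Hence $\widehat g_n-\eta B''$ is convex for small $\eta>0$, and
$$H=\widehat H_n-\eta B-\|\Delta\|_\infty$$
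is 4-convex.

For this $H$ we have $0\le E=D-\Delta\le D$, and $D$ has its only maximum at $r$. Moreover $\Delta(r)=\widehat H_n(r)>0$, because $r\le X_{(1)}$. So $E(t)<D(r)$ for all $t$. The function $E$ is continuous and eventually constant, so it attains its supremum. Therefore $\|E\|_\infty<D(r)=\|D\|_\infty$. $\square$

**Where the earlier proof breaks down.** Proposition 2.4 of BR asserts that $D\le\max\{E(a),E(b)\}$ on each knot interval $[a,b]$. In the one-observation example, $[a,b]=[0,3]$ and $E(0)=E(3)=0$, yet $D(1/2)>0$.

The argument in BR correctly shows, in their display (2.14), that
$$D+P\le\max\{E(a)+P(a),\,E(b)+P(b)\}\quad\text{on }[a,b]$$
for cubics $P$ with $(D+P)'=0$ at $a$ and $b$. It then selects the endpoint giving the maximum. It requires $P$ to take the same value there as at a maximizer $r$ of $D$. But the endpoint giving the maximum depends on $P$. In the example, the last display forces $P(r)<\max\{P(0),P(3)\}$. So matching $P(r)$ to either endpoint puts the maximum at the other.

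The regression inequality (1.9) of BR rests on the same argument. We do not study it here.

### 1.4 Corrected Marshall inequalities in convex estimation

Inequality (1.4) becomes true once a remainder is added. The propositions used in the proofs below are stated and proved in Section 2.

**Theorem 1.2.** *Take any sample and any 4-convex $H$ with $\varepsilon=\|\mathbb H_n-H\|_\infty<\infty$. Put $\lambda_j=\max\{0,E'(a_{j-1}),-E'(a_j)\}$. Then*
$$\|\widehat H_n-H\|_\infty\le\varepsilon+\frac14\max_{1\le j\le m}(a_j-a_{j-1})\lambda_j\tag{1.5}$$
*and*
$$\|\widehat H_n-H\|_\infty\le\varepsilon+\sqrt{\tfrac32\,\bar X_n\,\varepsilon}.\tag{1.6}$$

*Proof.* We have $D\ge E\ge-\varepsilon$ everywhere, and $D=E$ on $[a_m,\infty)$. As in Dümbgen, Rufibach and Wellner (2007) and BR, it remains to work on one interval $[a,b]=[a_{j-1},a_j]$. There, Proposition 2.2(i) gives (1.5).

Since $\widehat g_n$ is linear and nonnegative on $[a,b]$, (1.3) yields
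$$\bar X_n\ge\int_a^b(t-a)\,\widehat g_n(a)\,\frac{b-t}{b-a}\,dt=\frac{(b-a)^2\,\widehat g_n(a)}6 .$$
Inserting this into Proposition 2.2(ii) gives (1.6). $\square$

In particular, the inequality in (1.4) does hold if $H'=\mathbb G_n$ at $a_0,\dots,a_m$. This is the case that the argument of BR establishes. Here it needs only the short Lemma 2.1, with no divided differences and no interpolation formula.

One might hope to repair (1.4) by a constant factor, as in the first Marshall inequality. No factor independent of $n$ suffices.

**Theorem 1.3.** *Let $K_n$ be the smallest constant such that $\|\widehat H_n-H\|_\infty\le K_n\|\mathbb H_n-H\|_\infty$ for all samples of size $n$ and all 4-convex $H$. Then*
$$\frac{n^{3/4}}{108}\le K_n\le10\,n^{3/4}.$$
*Moreover, let $n\ge2$, let the observations be i.i.d. with density $g_0(t)=2(1-t)_+$, and let $H_0(t)=\int_0^t(t-s)g_0(s)\,ds$. Then, with positive probability,*
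$$\|\widehat H_n-H_0\|_\infty>\frac{n^{3/4}}{108}\,\|\mathbb H_n-H_0\|_\infty .$$

*Proof.* Proposition 2.3 gives $\bar X_n\le45n^{3/2}\varepsilon$. Hence (1.6) yields $K_n\le1+\sqrt{67.5}\,n^{3/4}\le10n^{3/4}$. The last assertion follows from Proposition 2.4, and it implies the lower bound for $n\ge2$. Finally, $K_1>1$ by Theorem 1.1. $\square$

So restricting $H$ to the true function $H_0$ does not rescue (1.4). The probability in Theorem 1.3 depends on $n$, and we make no claim about typical samples.

Proposition 2.4 also shows that the square root in (1.6) has the right order. For $1/2<\gamma\le1$, no bound of the form $C(\varepsilon+\bar X_n^{1-\gamma}\varepsilon^\gamma)$ holds with an absolute constant $C$.

### 1.5 The second Kiefer–Wolfowitz theorem in convex estimation

The purpose of (1.4) was to complete the proof of assertion (10) in Theorem 2.2 of Balabdaoui and Wellner (2007a). That assertion is true. Their conditions R1–R4 imply the hypotheses of the following theorem.

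**Theorem 1.4.** *Let $X_1,X_2,\dots$ be i.i.d. with a bounded convex density $g_0$ on $[0,\infty)$. Suppose that $g_0''$ exists and satisfies $g_0''\ge\kappa>0$ on a bounded interval $(0,\tau)$. Then, almost surely,*
$$\|\widehat H_n-\mathbb H_n\|_{[0,\tau]}=O\big((n^{-1}\log n)^{4/5}\big).$$

*Proof.* We may take $g_0$ continuous at $0$. Let $G_0$ be its distribution function, $H_0(t)=\int_0^tG_0$, and $\delta=(n^{-1}\log n)^{1/5}$.

By Bernstein's inequality, the empirical mass of an interval of probability $\pi$ is within $(8\pi\delta^5)^{1/2}+3\delta^5$ of $\pi$, except with probability at most $2n^{-4}$. Apply this to the at most $(n+1)^2$ intervals whose endpoints are $j/n$-quantiles of $G_0$. The total failure probability is summable in $n$. Any other interval lies between two such intervals, the inner one possibly empty, whose probabilities differ by at most $2/n$.

Since $g_0$ is bounded, the Borel–Cantelli lemma gives a constant $C$ such that, almost surely for all large $n$,
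$$|(\mathbb G_n-G_0)(t+s)-(\mathbb G_n-G_0)(t)|\le\omega(s):=C\delta^{5/2}\max\{s,\delta\}^{1/2}\quad\text{for all }s,t\ge0 .$$

Apply Proposition 2.5 with $H=H_0$ to each knot interval $[a,b]$ with $a<\tau$, taking $\rho=\min\{b,\tau\}-a$. Its second conclusion gives $\rho\le C'\delta$, where $C'=\max\{1,(10240\,C/\kappa)^{2/5}\}$. Its first conclusion then gives $\Delta\le5C'\delta\,\omega(C'\delta)=O(\delta^4)$ on $[a,a+\rho]$, uniformly over these intervals. On $[a_m,\infty)$ we have $\Delta=0$. $\square$

## 2 Intermediate results and proofs

### 2.1 The results

All our upper bounds rest on one observation: a function with concave second derivative cannot have a W-shaped graph. This is a form of the classical sign-change property of higher order convex functions; see Bullen (1971). A related use of Rolle's theorem appears in the proof of Proposition 2.3 of BR.

**Lemma 2.1.** *Suppose that $F''$ is concave on $[u,v]$ and $F'(u)\le0\le F'(v)$. Then $F(t)\le\max\{F(c),F(d)\}$ whenever $u\le c\le t\le d\le v$.*

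Below, a *knot interval* is $[a,b]=[a_{j-1},a_j]$ with $1\le j\le m$, and $L=b-a$. Subtracting suitable parabolas from $D$ gives two local bounds. The second uses the choice of step length familiar from Landau's inequality between derivatives.

**Proposition 2.2.** *Let $H$ be 4-convex and let $t$ lie in a knot interval $[a,b]$.*

(i) *With $\lambda=\max\{0,E'(a),-E'(b)\}$, we have $D(t)\le\max\{E(a),E(b)\}+\lambda L/4$.*

(ii) *If $\varepsilon=\|E\|_\infty<\infty$, then $D(t)\le\varepsilon+\frac L2\sqrt{\widehat g_n(a)\,\varepsilon}$.*

Next, $\mathbb H_n$ cannot be very close to a 4-convex function. The proof is an alternation argument in the manner of de la Vallée Poussin, using a rescaled cubic Chebyshev polynomial.

**Proposition 2.3.** *For every sample and every 4-convex $H$,*
$$\|\mathbb H_n-H\|_\infty\ge\frac{X_{(n)}}{45\,n^{3/2}} .$$

Up to constants, this bound and (1.6) can be attained together.

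**Proposition 2.4.** *Let $n\ge2$, $g_0(t)=2(1-t)_+$ and $H_0(t)=\int_0^t(t-s)g_0(s)\,ds$. There is a nonempty open set of samples in $(0,1)^n$ on which*
$$\|\mathbb H_n-H_0\|_\infty<n^{-3/2}\qquad\text{and}\qquad(\widehat H_n-H_0)(1/2)>\frac{n^{-3/4}}{108}.$$

The last result is the deterministic part of Theorem 1.4. Bounds on knot spacings go back to Mammen (1991). Our split of the Hermite interpolation error into a deterministic and a random term follows Groeneboom, Jongbloed and Wellner (2001) and Balabdaoui and Wellner (2007b, Section 4).

**Proposition 2.5.** *Let $H$ be 4-convex, let $[a,b]$ be a knot interval, and let $0<\rho\le L$. Assume that $H^{(4)}$ exists and is at least $\kappa>0$ on $(a,a+\rho)$. Assume also that $|E'(a+s)-E'(a)|\le\omega(s)$ for $0<s\le L$, where $\omega(s)$ is nondecreasing and $\omega(s)/s$ is nonincreasing. Then*
$$\|\Delta\|_{[a,a+\rho]}\le5\rho\,\omega(\rho)\qquad\text{and}\qquad\kappa\rho^3\le10240\,\omega(\rho).$$

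### 2.2 Proofs

*Proof of Lemma 2.1.* Suppose $F(t)>\max\{F(c),F(d)\}$. The mean value theorem gives $c<y<t<z<d$ with $F'(y)>0>F'(z)$. Applied to $F'$, it shows that $F''$ is positive somewhere in $(u,y)$, negative somewhere in $(y,z)$, and positive somewhere in $(z,v)$. This contradicts concavity. $\square$

*Proof of Proposition 2.2.* On $[a,b]$ the function $\widehat g_n$ is linear, so $D''$ is concave. By (1.2), $D=E$ and $D'=E'$ at $a$ and $b$.

(i) The function $F(x)=D(x)-\lambda(x-a)(b-x)/L$ satisfies $F'(a)\le0\le F'(b)$. Lemma 2.1 gives $F(t)\le\max\{E(a),E(b)\}$. Since $(t-a)(b-t)\le L^2/4$, the claim follows.

(ii) Put $M=\widehat g_n(a)>0$. Since $\mathbb H_n$ has a kink, $\varepsilon>0$. Let $h=2\sqrt{\varepsilon/M}$, so that the claim reads $D(t)\le\varepsilon+\varepsilon L/h$.

At each of $a$ and $b$, the convex function $\mathbb H_n$ has the same tangent as $\widehat H_n$. Also $\widehat H_n''\le M$ on $[a,b]$. Hence
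$$\Delta(x)\le\tfrac12M\,s(x)^2\quad\text{on }[a,b],\qquad\text{where } s(x)=\min\{x-a,\,b-x\}.\tag{2.1}$$
If $s(t)\le h$, then (2.1) and $s(t)\le L/2$ give $\Delta(t)\le MhL/4=\varepsilon L/h$, and the claim follows.

If $s(t)>h$, then $L>2h$. Consider
$$F(x)=D(x)-4\varepsilon\,\frac{(x-a)(b-x)}{h(L-h)} .$$
At $a$ and $b$ we have $F\ge-\varepsilon$. At $a+h$ and $b-h$, (2.1) gives $D\le3\varepsilon$, so $F\le-\varepsilon$. Thus $F'(u)\le0\le F'(v)$ for some $u\in(a,a+h)$ and $v\in(b-h,b)$. Lemma 2.1 with $c=a+h$ and $d=b-h$ yields $F(t)\le-\varepsilon$. Therefore
$$D(t)\le-\varepsilon+\frac{\varepsilon L^2}{h(L-h)}=-\varepsilon+\frac{\varepsilon L}{L-h}+\frac{\varepsilon L}h\le\varepsilon+\frac{\varepsilon L}h.\qquad\square$$

*Proof of Proposition 2.3.* Put $x=X_{(n)}$, $\eta=x/(45n^{3/2})$ and $h=10n\eta<x$. Define
$$T(t)=\mathbb H_n(t)-t+\bar X_n=\frac1n\sum_{i=1}^n(X_i-t)_+,$$
$$P(t)=\eta\Big(1+\frac{y(y+3)^2}2\Big),\qquad\text{where } y=\frac{x-t}h .$$
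Note that $P(0)\ge\eta+\eta x^3/(2h^3)=\eta+\frac{2025}{2000}x$. We obtain the following values.

| $t$ | $0$ | $x-h$ | $x$ | $x+h$ | $x+3h$ |
|---|---|---|---|---|---|
| $P(t)$ | $\ge\eta+x$ | $9\eta$ | $\eta$ | $-\eta$ | $\eta$ |
| $T(t)$ | $\le x$ | $\ge10\eta$ | $0$ | $0$ | $0$ |

Suppose $\|E\|_\infty<\eta$. Then $F=P-T+E$ has signs $+,-,+,-,+$ at these five points. Moreover $F$ is a cubic minus $H$, so $F''$ is concave. The signs give $u\in(0,x-h)$ and $v\in(x+h,x+3h)$ with $F'(u)<0<F'(v)$. Lemma 2.1 now yields $F(x)\le\max\{F(x-h),F(x+h)\}<0$, a contradiction. $\square$

*Proof of Proposition 2.4.* We choose the estimator first and then construct a sample that produces it.

*Step 1: the estimator.* For $\theta>0$, the density $f_\theta(t)=2(\theta-t)_+/\theta^2$ has second integral
$$Y_\theta(t)=t-\frac\theta3+\frac{(\theta-t)_+^3}{3\theta^2}=\int_0^1(t-\theta z)_+\,g_0(z)\,dz .$$
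The last expression is convex in $\theta$, and $Y_1=H_0$. For $0<p<1$ let
$$g=pf_p+(1-p)f_{1+p},\qquad Y=pY_p+(1-p)Y_{1+p}.$$
Then $g$ is a piecewise linear density in $\mathcal K$ with knots $p$ and $1+p$. Since $p\cdot p+(1-p)(1+p)=1$, we have $Y\ge H_0$, and $Y(1+p)=(1+p)-1/3$.

Let $q=\lfloor n^{1/4}\rfloor/n$, so that $n^{-3/4}/2<q\le\min\{n^{-3/4},1/2\}$. The slope
$$Y'(p)=\frac{p(3+p)}{(1+p)^2}$$
is continuous in $p$ and lies between $p$ and $3p$. We may therefore fix $p\in[q/3,q]$ with $Y'(p)=q$.

*Step 2: the sample.* For $j=0,\dots,n$, let $\ell_j$ be the tangent to $H_0$ at $u_j=1-\sqrt{1-j/n}$. Its slope is $j/n$. In particular, $\ell_0=0$ and $\ell_n(t)=t-1/3$. Let $\ell$ be the tangent to $Y$ at $p$, and put
$$S=\max\{\ell,\ell_0,\dots,\ell_n\}.$$
This function is convex and piecewise linear, with slopes in $\{0,1/n,\dots,1\}$.

By strict convexity, all the lines except $\ell_0$ are negative at $0$. At $1$ we have $\ell_j(1)<2/3=\ell_n(1)$ for $j<n$, and $\ell(1)<q<2/3$. Thus $S=0$ near $0$, and $S=\ell_n$ on a neighbourhood of $[1,\infty)$. Place $i$ observations at each point where the slope of $S$ jumps by $i/n$. This gives a sample in $(0,1)^n$ with $\mathbb H_n=S$.

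Each of the lines lies below $Y$, so $Y\ge\mathbb H_n$. Equality holds at $p$ because of $\ell$, and at $1+p$ because of $\ell_n$. By the characterization (1.1), $\widehat g_n=g$ and $\widehat H_n=Y$.

*Step 3: the two errors.* On $[1,\infty)$ we have $S=H_0$. On $[u_{j-1},u_j]$,
$$H_0-S\le H_0-\ell_{j-1}\le\int_{u_{j-1}}^{u_j}\Big(H_0'(s)-\frac{j-1}n\Big)ds<\frac{u_j-u_{j-1}}n\le n^{-3/2}.$$
For $t\in[0,1]$ we have $\ell_j(t)\le H_0(t)$, $\ell(t)\le qt$ and $H_0(t)=t^2-t^3/3\ge2t^2/3$. Hence, on $[0,1]$,
$$S-H_0\le\max_{t\ge0}\Big(qt-\frac{2t^2}3\Big)=\frac{3q^2}8<n^{-3/2}.$$
This proves the first inequality.

Since $p\le1/2$, we have $(1-p)(1+2p)\ge1$ and $(1+2p)^2/(1+p)^2\ge1+4p/3$. Therefore
$$(Y-H_0)(1/2)=\frac1{24}\Big(\frac{(1-p)(1+2p)^3}{(1+p)^2}-1\Big)\ge\frac p{18}\ge\frac q{54}>\frac{n^{-3/4}}{108}.$$

*Step 4: nearby samples.* Take two samples in $[c,\infty)^n$, with $c>0$, whose coordinates differ by at most $\eta$. Mark the quantities belonging to the second sample with a star. Clearly $\|\mathbb H_n-\mathbb H_n^*\|_\infty\le\eta$.

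Let $w=\widehat g_n-\widehat g_n^*$. Minimality over the convex set $\mathcal K$ gives $\int w\,\widehat g_n\le\int w\,d\mathbb G_n$ and $\int w\,\widehat g_n^*\ge\int w\,d\mathbb G_n^*$. Any density $f\in\mathcal K$ satisfies $1\ge\int_0^cf\ge|f'(c+)|c^2/2$, so it is Lipschitz on $[c,\infty)$ with constant $2/c^2$. Subtracting the two minimality inequalities gives
$$\int_0^\infty w^2\le\int w\,d(\mathbb G_n-\mathbb G_n^*)\le\frac{4\eta}{c^2}.$$
Hence $\widehat H_n(1/2)=\int_0^{1/2}(1/2-s)\,\widehat g_n(s)\,ds$ is continuous in the sample. Both strict inequalities therefore persist in a neighbourhood of the sample from Step 2. $\square$

*Proof of Proposition 2.5.* Let $Qf$ denote the cubic that matches $f$ and $f'$ at $a$ and $b$. By (1.2), $Q\mathbb H_n=\widehat H_n$ on $[a,b]$. Put $R=H-QH$. Lemma 2.1 applied to $-R$ gives $R\ge0$ on $[a,b]$, which recovers Proposition 2.3 of BR. By linearity of $Q$,
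$$\Delta+R=QE-E=QV-V,\qquad\text{where } V(t)=E(t)-E(a)-E'(a)(t-a).$$

For $0<s\le L$ we have $|V'(a+s)|\le\omega(s)$ and $|V(a+s)|\le s\,\omega(s)$. Since $V(a)=V'(a)=0$, writing $y=s/L$ gives
$$|QV(a+s)|=\big|V(b)\,y^2(3-2y)-LV'(b)\,y^2(1-y)\big|\le4s^2\,\frac{\omega(L)}L\le4s\,\omega(s).$$
So $\Delta+R\le5\rho\,\omega(\rho)$ on $[a,a+\rho]$. Both summands are nonnegative, so each satisfies this bound. This proves the first claim.

Finally, let $x_i=a+i\rho/4$. The mean value theorem for fourth differences, together with $0\le R\le5\rho\,\omega(\rho)$, gives
$$\kappa(\rho/4)^4\le R(x_0)-4R(x_1)+6R(x_2)-4R(x_3)+R(x_4)\le40\rho\,\omega(\rho).$$
This is the second claim. $\square$

## References

Balabdaoui, F. and Rufibach, K. (2007), A second Marshall inequality in convex estimation, Preprint hal-00363236. Statement and equation numbers above refer to this version.

Balabdaoui, F. and Wellner, J. A. (2007a), A Kiefer–Wolfowitz theorem for convex densities, in *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes–Monograph Series **55**, 1–31.

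Balabdaoui, F. and Wellner, J. A. (2007b), Estimation of a $k$-monotone density: limit distribution theory and the spline connection, *Ann. Statist.* **35**, 2536–2564.

Bullen, P. S. (1971), A criterion for $n$-convexity, *Pacific J. Math.* **36**, 81–98.

Dümbgen, L., Rufibach, K. and Wellner, J. A. (2007), Marshall's lemma for convex density estimation, in *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes–Monograph Series **55**, 101–107.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001), Estimation of a convex function: characterizations and asymptotic theory, *Ann. Statist.* **29**, 1653–1698.

Kiefer, J. and Wolfowitz, J. (1976), Asymptotically minimax estimation of concave and convex distribution functions, *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **34**, 73–85.

Mammen, E. (1991), Nonparametric regression under qualitative smoothness assumptions, *Ann. Statist.* **19**, 741–759.

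Marshall, A. W. (1970), Discussion of Barlow and van Zwet's paper, in M. L. Puri, ed., *Nonparametric Techniques in Statistical Inference* (Cambridge University Press, London), 174–176.
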